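# Tail Dependence of Autoregressive Models without Tail Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that an extreme value of a stationary autoregression is followed by another one $h$ periods later. The results cover every causal linear filter with geometric decay, driven by i.i.d. atomless innovations with a finite moment of some positive order. With no further assumption on the tails, we obtain an explicit expression that lies between the lower and upper limits of this probability. It is therefore the coefficient of tail dependence whenever that coefficient exists. The expression contains one unspecified balance weight if the filter changes sign. A similar result holds for the extremal index if the distribution function of the innovations is Hölder continuous. We then determine exactly the filters and lags for which rapidly varying tails rule out tail dependence. According to the ties among the coefficients, the limit is always zero, or is zero whenever it exists but may fail to exist, or can take any value in an explicit interval. In particular, if the non-zero coefficients are distinct, rapid variation implies tail independence at all lags and, under the Hölder condition, an extremal index equal to one.

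## Introduction

A large loss is more dangerous when another one is likely to follow. Whether a time series model can produce such sequences is thus a basic question in risk management. It is natural to ask how much of the answer depends on the detailed shape of the tails, which is hard to observe.

Malevergne and Sornette (2002) studied the tail dependence between a factor $Y$ and an asset $\beta Y+\varepsilon$. They concluded that the factor must be "wild": a regularly varying factor can create tail dependence, and a rapidly varying one cannot. In their last paragraph, they proposed to apply this result to autoregressions. For $X_t=\beta X_{t-1}+\varepsilon_t$ with $0<\beta<1$, their formula gives $\beta^\alpha$ under regular variation with index $\alpha$, and zero under rapid variation.

There are two obstacles to going further. In an autoregression of higher order, $X_t$ is no longer a multiple of $X_{t-1}$ plus an independent noise. Moreover, the principle has exceptions even among factor models, since an exponential factor with Gaussian noises produces tail dependence (Krupskii, Huser and Genton 2018; Engelke, Opitz and Wadsworth 2019).

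The extremes of linear processes have been worked out for several classes of innovations. Rootzén (1978) and Davis and Resnick (1985) treated stable and regularly varying laws, for which Davis and Mikosch (2009) studied the sequence of tail dependence coefficients, or extremogram. Rootzén (1986) treated tails of Weibull type, and Davis and Resnick (1988) convolution equivalent laws in the Gumbel domain. These two papers brought out the role of a repeated largest coefficient. Davis and Resnick (1991) considered regular variation at a finite endpoint, and Klüppelberg and Lindner (2005) a class of light-tailed, asymptotically log-concave densities. Each of these works prescribes a regular form for the tail.

Here we prescribe none, and we obtain two results for geometrically decaying filters and atomless innovations with some finite moment.

First, irregular innovations can destroy the limits, but they cannot produce new formulas. Whenever a coefficient of tail dependence exists, it is given by one of three expressions of the kind met in the works above, and the moments of the process decide which one.

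Second, we give a necessary and sufficient condition on the filter for rapid variation to imply tail independence at a given lag. Here the existence of the limit is proved rather than assumed. The condition involves ties among all the coefficients, and not only among the largest.

To our knowledge, neither result was known in this generality. They do not replace the earlier limit theorems, which also provide norming constants and allow more slowly decaying filters.

The first result is proved by averaging over the threshold. This idea comes from the study of convolution tails by Rudin (1973), Foss and Korshunov (2007) and Denisov, Foss and Korshunov (2008). The second is proved by exchanging two innovations.

The paper is organized as follows. Section 1 introduces the processes and the measures of dependence. Section 2 presents the results, and section 3 applies them to autoregressions of order one and two. Section 4 concludes. Formal statements and proofs are in the appendices.

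## 1. Measures of extreme temporal dependence

### 1.1 Which processes are considered?

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be independent copies of a variable $\varepsilon$, and let
$$X_t=\sum_{j\ge0}c_j\,\varepsilon_{t-j}. \tag{1}$$
We put $c_j=0$ for $j<0$ and write $X=X_0$. We use the following hypotheses, for some $r\in(0,1)$ and $\delta\in(0,1]$.

- **H0:** $c_0\ne0$ and $c_j=o(r^j)$.
- **H1:** $\varepsilon$ has no atom and $E|\varepsilon|^\delta<\infty$.
- **H2:** the distribution function of $\varepsilon$ is Hölder continuous with exponent $\delta$.

Every causal ARMA model satisfies H0. Hypotheses H0 and H1 are assumed throughout. Hypothesis H2, which holds for any bounded density, is needed only for the extremal index.

### 1.2 Tail dependence between two dates

Let $\bar F(x)=P(X>x)$, and let $x^*\le\infty$ be the upper endpoint of $X$. For $h\ge1$ and $x<x^*$, put
$$\lambda_h(x)=P(X_h>x\mid X_0>x).$$
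The variables $X_0$ and $X_h$ have the same continuous law. Their *coefficient of upper tail dependence* is therefore the limit $\lambda_h$ of $\lambda_h(x)$ as $x\uparrow x^*$, if it exists. Lower tails are treated by changing $X$ into $-X$.

The process has *extremal index* $\theta$ if $P(\max_{1\le t\le n}X_t\le x_n)\to e^{-\theta\tau}$ whenever $n\bar F(x_n)\to\tau\in(0,\infty)$ (Leadbetter 1983). Put
$$\theta_m(x)=P(X_1\le x,\dots,X_m\le x\mid X_0>x),\qquad \theta(x)=\theta_{\ell}(x)\ \text{ with }\ \ell=\lceil \bar F(x)^{-1/2}\rceil .$$
Under H2, the extremal index exists if and only if $\theta(x)$ converges as $x\uparrow x^*$, and it is then the limit. This is a version of a formula of O'Brien (1987), proved in lemma 5.

Finally, $\bar F$ is *rapidly varying* if $x^*=\infty$ and $\bar F(Kx)/\bar F(x)\to0$ for every $K>1$.

## 2. Tail dependence of autoregressive models

### 2.1 General result

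Every law has two critical exponents,
$$\alpha=\sup\{p>0:EX_+^p<\infty\},\qquad \gamma=\sup\{s\ge0:Ee^{sX}<\infty\}.$$
Lemma 1 expresses them in terms of the innovations.

Call a sign $\sigma=\pm1$ *active* if $\sigma c_j>0$ for some $j$. For an active sign, put
$$\bar c_\sigma=\max_j\sigma c_j,\qquad M_\sigma=\{j:\sigma c_j=\bar c_\sigma\}.$$
Let $R_t=X_t-c_t\varepsilon_0$ be the process with the innovation of date 0 removed. We define a profile $(W_t^\sigma)_{t\ge0}$ in each of three regimes.

| Regime | Condition | $W_t^\sigma$ |
|---|---|---|
| I | $\alpha<\infty$ | $(\sigma c_t)_+^\alpha$ |
| II | $\alpha=\infty$, $\gamma<\infty$ and $Ee^{\gamma X}<\infty$ | $1_{\{t\in M_\sigma\}}\,e^{\gamma R_t}$ |
| III | all other cases | $1_{\{t=0\}}$ |

Student innovations belong to regime I. Symmetric stretched exponential innovations belong to regime II, with $\gamma=0$. Laplace, Gaussian and bounded innovations belong to regime III.

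Given weights $w_\sigma\ge0$ on the active signs, with sum one, put
$$\Lambda_h=\sum_\sigma w_\sigma\frac{\sum_tE\min(W^\sigma_t,W^\sigma_{t+h})}{\sum_tEW_t^\sigma},\qquad 
\Theta=\sum_\sigma w_\sigma\frac{E\max_tW_t^\sigma}{\sum_tEW_t^\sigma}. \tag{2}$$
Theorem 1 in appendix A states that there are weights, the same for all $h$, such that
$$\liminf_{x\uparrow x^*}\lambda_h(x)\le\Lambda_h\le\limsup_{x\uparrow x^*}\lambda_h(x) \tag{3}$$
and, under H2,
$$\liminf_{x\uparrow x^*}\theta(x)\le\Theta\le\limsup_{x\uparrow x^*}\theta(x). \tag{4}$$

The weights describe the balance between the two tails of $\varepsilon$, and they disappear for a non-negative filter. In that case, if $\alpha<\infty$, each of the limits that exists is given by
$$\lambda_h=\frac{\sum_j\min(c_j,c_{j+h})^\alpha}{\sum_jc_j^\alpha},\qquad \theta=\frac{\max_jc_j^\alpha}{\sum_jc_j^\alpha}\quad\text{(under H2)}.$$
These are the classical formulas for regularly varying innovations. Here $\alpha$ is only the order at which the moments become infinite.

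### 2.2 Absence of tail dependence at non-resonant lags

Call a finite non-empty set $A$ of indices *leading* for the sign $\sigma$ if
$$\sigma c_i>0\quad\text{and}\quad\sigma c_i\ge\sigma c_j\qquad\text{for all } i\in A,\ j\notin A.$$
The lag $h$ is *resonant* if some set $A$ and its translate $A+h$ are leading for the same sign. It is *strongly resonant* if $A$ can be taken to be a single index, that is, if some $M_\sigma$ contains two indices at distance $h$.

Theorem 2 in appendix B gives the following equivalence:

*The lag $h$ is not resonant if and only if $\lambda_h(x)\to0$ for every law of the innovations that satisfies H1 and makes $\bar F$ rapidly varying.*

The reason is that, under rapid variation, an exceedance must place its large innovations on the most favorable coefficients. The same innovations can serve two dates only if a most favorable position is still one after a shift.

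If the non-zero coefficients are distinct, there is at most one leading set of each size and sign, so no lag is resonant. Rapid variation then gives $\lambda_h=0$ for all $h$ and, under H2, $\theta=1$. The same conclusions hold for every filter when $x^*<\infty$.

For distinct non-zero coefficients, this covers every marginal law in the Gumbel or Weibull domain of attraction, since such a law has a finite endpoint or a rapidly varying tail (Embrechts, Klüppelberg and Mikosch 1997, section 3.3). It also covers all innovations whose two tails are each rapidly varying or bounded (lemma 6).

### 2.3 Coefficient of tail dependence at strongly resonant lags

Put
$$\nu_h=\max_\sigma\frac{|M_\sigma\cap(M_\sigma-h)|}{|M_\sigma|},\qquad \mu=\max_\sigma|M_\sigma|,$$
where the maxima are over active signs. Thus $\nu_h>0$ exactly when $h$ is strongly resonant.

The corollary in appendix C shows that, over all innovations satisfying H1 with $\alpha=\infty$, the possible values of $\lambda_h$ form exactly the interval $[0,\nu_h]$. Under H2, those of $\theta$ form exactly $[1/\mu,1]$. It also bounds from below how wild the process must be:
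$$\liminf_{x\uparrow x^*}\lambda_h(x)>\nu_h\quad\Longrightarrow\quad EX_+^p=\infty\ \text{ for some finite }p.$$
The constant $\nu_h$ cannot be reduced.

For rapidly varying marginals, there are therefore three cases.

| Lag $h$ | Coefficient of tail dependence |
|---|---|
| not resonant | exists and is zero |
| resonant, but not strongly | is zero if it exists, and may fail to exist |
| strongly resonant | can take any value in $[0,\nu_h]$ and no other, and may fail to exist |

## 3. Study of examples

### 3.1 Autoregression of order one

Let $X_t=\beta X_{t-1}+\varepsilon_t$ with $0<\beta<1$, so that $c_j=\beta^j$. In all three regimes, (2) reduces to
$$\Lambda_h=\beta^{\alpha h},\qquad\Theta=1-\beta^\alpha,$$
with the convention $\beta^\infty=0$. Hence, if $\lambda_1(x)\ge\lambda>0$ at all high thresholds, then $\alpha\le\ln\lambda/\ln\beta$. For instance, if $\beta=0.2$ and the third moment is finite, no law satisfying H1 can give $\lambda_1>0.008$.

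Atoms must be excluded, as the example of Chernick (1981) shows. If $\beta=1/2$ and $\varepsilon$ is uniform on $\{0,1/2\}$, then $X$ is uniform on $[0,1]$, but $\lambda_1=1/2$.

### 3.2 Autoregression of order two

The three cases of section 2.3 all occur in the family
$$X_t=2\beta X_{t-1}-\beta^2X_{t-2}+\varepsilon_t,\qquad 0<\beta<1.$$
Here $c_j=(j+1)\beta^j$ is strictly log-concave. If $c_i=c_j$ with $i<j$, then $\{i,\dots,j-1\}$ and its translate by one are both leading. Thus lag one is resonant exactly when $\beta=(a/b)^{1/(b-a)}$ for some integers $1\le a<b$. It is strongly resonant exactly when $\beta=a/(a+1)$.

For rapidly varying innovations, we obtain the following.

- If $\beta<1/2$, then $\lambda_1=0$.
- If $\beta=1/2$, the filter starts with $1,\,1,\,3/4$. The coefficient $\lambda_1$ can be any number in $[0,1/2]$.
- If $\beta=1/\sqrt3$, the filter starts with $1,\,2/\sqrt3,\,1$, and its maximum is unique. The lower limit of $\lambda_1(x)$ is always zero, but its upper limit can be positive.

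In the last case, the dependence in our example comes from two consecutive large innovations of nearly equal size. This example also shows that (3) cannot be strengthened to a statement of convergence.

## 4. Concluding remarks

Under H0 and H1, tail regularity is not needed to identify the value of a coefficient of tail dependence. The moments and the filter determine it, up to a balance between the two tails and, in regime II with $\gamma>0$, exponential averages over the innovations.

The principle that rapid variation excludes tail dependence extends to a linear process exactly at its non-resonant lags. The weaker principle that a positive coefficient requires an infinite moment holds exactly at the lags that are not strongly resonant.

We have not characterized the laws for which the limits exist in regime I or at resonant lags. Nor have we treated filters with polynomial decay.

## A. Proof of the first theorem

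### A.1 Statement

**Theorem 1.** *Assume H0 and H1. There are weights $w_\sigma\ge0$ on the active signs, with sum one, such that (3) holds for every $h\ge1$. If H2 holds, then (4) holds with the same weights.*

### A.2 Proof

The letter $C$ denotes constants that may change from line to line. Let $M$ be the union of the sets $M_\sigma$. Put
$$\xi_j=c_j\varepsilon_{-j},\qquad S=\sum_j(\xi_j)_+,\qquad \eta_j=\max_{\sigma\text{ active}}\bar c_\sigma(\sigma\varepsilon_{-j})_+ .$$
The $\eta_j$ are independent copies of a variable $\eta$. Let $b_j=|c_j|/\bar c_\sigma$ if $c_j$ has sign $\sigma$, and $b_j=0$ if $c_j=0$. Then
$$(\xi_j)_+\le b_j\eta_j,\qquad b_j\le\min(1,Cr^j),\qquad \max_{j\notin M}b_j<1 .$$

**Lemma 1.** *There is $K_0>0$ such that*
$$P(\eta>y+K_0)\le4\bar F(y),\qquad y\ge0. \tag{5}$$
*For $p,s>0$, $EX_+^p$ is finite if and only if $E\eta^p$ is, and $Ee^{sX}$ is finite if and only if $Ee^{s\eta}$ is.*

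*Proof.* Choose $K_0$ such that $P(X-\xi_j>-K_0)\ge1/2$ for all $j\in M$. By independence, $P(\xi_j>y+K_0)\le2\bar F(y)$ for these $j$. Adding over one index of each active sign gives (5), and hence the two direct implications.

For the converses, use $X\le\sum b_j\eta_j$. Apply Minkowski's inequality if $p\ge1$, subadditivity if $p<1$, and the inequality $Ee^{sb_j\eta}\le(Ee^{s\eta})^{b_j}$. $\square$

In regimes I and II, let $Q$ be the probability with density $e^{\gamma X}/Ee^{\gamma X}$ with respect to $P$. The innovations remain independent under $Q$. In regime I, we have $\gamma=0$ and $Q=P$.

The next lemma provides test functions whose expectation is dominated by a single large innovation.

**Lemma 2.** *In regimes I and II, there are weights $w_\sigma$ and continuous non-decreasing functions $\varphi_n$, vanishing on $(-\infty,0]$, with the following properties. Put $a_{n,j}=E_Q\varphi_n(\xi_j)$ and $A_n=\sum_ja_{n,j}$. Then $0<A_n<\infty$ and, for fixed $x$, $j$ and $K>0$:*

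(i) $\varphi_n(x)=o(A_n)$;

(ii) $E_Q\varphi_n(S)\le(1+o(1))A_n$;

(iii) $E_Q[\varphi_n(\xi_j+K)-\varphi_n(\xi_j-K)]=o(A_n)$;

(iv) $a_{n,j}/A_n\to q_j:=\sum_\sigma w_\sigma\, EW_j^\sigma\big/\sum_tEW_t^\sigma$.

*Proof.* There are three constructions. After each, we pass to a subsequence along which $\sum_{j:\sigma c_j>0}a_{n,j}/A_n$ converges for each active sign, and we call the limit $w_\sigma$.

*Regime I.* Let $\delta_n=\alpha/(2n)$ and
$$\varphi_n(x)=\min\big(x_+^{\alpha+\delta_n},\,N_nx_+^{\alpha-\delta_n}\big).$$
By lemma 1, we can choose $N_n$ such that $n\le E\varphi_n(\eta)<\infty$. For $d,x>0$,
$$\varphi_n(dx)/\varphi_n(x)\ \text{ lies between }\ d^{\alpha-\delta_n}\ \text{ and }\ d^{\alpha+\delta_n}. \tag{6}$$
If $c_j$ has sign $\sigma$, then $a_{n,j}$ is thus $E\varphi_n(\bar c_\sigma\sigma\varepsilon)$ times a factor that tends to $b_j^\alpha$ and is at most $b_j^{\alpha/2}$. This gives $n\le A_n<\infty$ and (iv). Property (i) follows from $\varphi_n(x)\le1+x_+^{3\alpha/2}$.

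For any $y_0>K$ and all $y$, (6) gives
$$\varphi_n(y+K)-\varphi_n(y-K)\le\varphi_n(y_0+K)+\big[(1+K/y_0)^{2\alpha}-(1-K/y_0)^{2\alpha}\big]\varphi_n(y).$$
Letting $n\to\infty$ and then $y_0\to\infty$ proves (iii).

For (ii), let $S'$ be the sum $S$ with its largest term removed. Then
$$S'\le\sum_{i<j}\min\big((\xi_i)_+,(\xi_j)_+\big)\le\sum_{i<j}\sqrt{b_ib_j\eta_i\eta_j}.$$
Since $E\eta^{3\alpha/4}<\infty$, the variable $S'$ has a finite moment of order $3\alpha/2$. Hence $E\varphi_n(S')$ is bounded. For $\kappa>0$, either $S$ is at most $1+\kappa$ times its largest term, or $S\le(1+1/\kappa)S'$. Therefore
$$E\varphi_n(S)\le(1+\kappa)^{2\alpha}A_n+(1+1/\kappa)^{2\alpha}E\varphi_n(S'),$$
which proves (ii).

*Regime II with $\gamma=0$.* For integers $p\ge1$, put $u_p=\sum_jE(\xi_j)_+^p/p!$. These numbers are finite. Since $u_p\ge E\eta^p/p!$ and $\eta$ has no exponential moment, the sequence $u_p^{1/p}$ is unbounded.

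For each $n$, choose $p=p_n\ge n$ at which the sequence $(np^2u_p)^{1/p}$ reaches a record value $z=z_n\ge n$. Then
$$u_i\le\frac{z^i}{ni^2}\quad(1\le i\le p),\qquad u_p=\frac{z^p}{np^2}. \tag{7}$$
Take $\varphi_n(x)=x_+^{p}$, so that $A_n=p!\,u_p\ge E\eta^p$. Property (i) holds because $\eta$ is unbounded. Moreover,
$$\sum_{j\notin M}a_{n,j}\le A_n\sum_{j\notin M}b_j^p=o(A_n).$$
Since $a_{n,j}$ is constant on each $M_\sigma$, this gives (iv).

By the multinomial formula, $ES^p/p!$ is at most the coefficient of $\zeta^p$ in the formal series $\exp(\sum_iu_i\zeta^i)$. For every $m\ge2$,
$$\sum_{i=1}^{m-1}i^{-2}(m-i)^{-2}\le14\,m^{-2}.$$
By (7) and induction, the coefficient of $\zeta^p$ in $(\sum_iu_i\zeta^i)^k$ is at most $(14/n)^{k-1}u_p$. Hence $ES^p\le e^{14/n}A_n$, which is (ii).

By convexity, the left-hand side of (iii) is at most $2E[((\xi_j)_++K)^p-(\xi_j)_+^p]$. Expand the power, and use (7) and $p/(p-i)\le i+1$ for $i<p$. The result is at most
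$$2K^p+2A_n\sum_{i\ge1}\frac{(i+1)^2}{i!}\Big(\frac Kz\Big)^i=o(A_n).$$

*Regime II with $\gamma>0$.* By lemma 1, $\sum_{j\in M}E_Qe^{s(\xi_j)_+}=\infty$ for every $s>0$. We can therefore choose $N_n$ such that
$$\varphi_n(x)=\exp\big(n^{-2}\min(x_+,N_n)\big)-1\qquad\text{satisfies}\qquad\sum_{j\in M}a_{n,j}=\frac1n .$$
Put $S''=\sum_{j\notin M}(\xi_j)_+$. If $s>0$ and $(\gamma+s)\max_{j\notin M}b_j\le\gamma$, then
$$E_Qe^{sS''}\le C\,E\exp\Big((\gamma+s)\sum_{j\notin M}b_j\eta_j\Big)<\infty .$$
Consequently, for large $n$,
$$\sum_{j\notin M}a_{n,j}\le E_Qe^{S''/n^2}-1=O(n^{-2}),$$
and $A_n\sim1/n$. Both $a_{n,j}$ and $Ee^{\gamma R_j}=Ee^{\gamma X}/Ee^{\gamma c_j\varepsilon}$ are constant on each $M_\sigma$, so (iv) follows. Property (i) holds because $\varphi_n(x)=O(n^{-2})$.

The function $1+\varphi_n$ is submultiplicative on $[0,\infty)$. Thus
$$1+E_Q\varphi_n(S)\le e^{1/n}\big(1+O(n^{-2})\big),$$
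which gives (ii). Finally, (iii) follows from
$$\varphi_n(y+K)-\varphi_n(y-K)\le(e^{2K/n^2}-1)(1+\varphi_n(y)).\qquad\square$$

Call a sequence of probability measures $\pi_n$ on $(-\infty,x^*)$ *admissible* if:

(a) $\pi_n((-\infty,x])\to0$ for every $x<x^*$;

(b) in the case $x^*=\infty$, there are $C,\kappa_0>0$ such that, for all $n$ and all $K\ge1$,
$$\int_{[1,\infty)}\frac{\bar F(Kx)}{\bar F(x)}\,\pi_n(dx)\le CK^{-\kappa_0}.$$

For a finite set $H$ of non-negative integers containing 0, put
$$X_H=\min_{h\in H}X_h,\qquad \lambda_H(x)=\frac{P(X_H>x)}{\bar F(x)}.$$
Define $\Lambda_H$ as in (2), with $\min_{h\in H}W^\sigma_{t+h}$ in the numerator.

**Lemma 3.** *There are weights $w_\sigma$ and an admissible sequence $(\pi_n)$ such that $\int\lambda_H\,d\pi_n\to\Lambda_H$ for every $H$.*

*Proof.* In regimes I and II, let $\psi_n(x)=e^{\gamma x}\varphi_n(x)$, with the functions just constructed. In regime III, let $\psi_n(x)=e^{s_nx}$ with $0<s_n\uparrow\gamma$, $s_n<\gamma$, and take any weights. Put
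$$\pi_n(dx)=\frac{\bar F(x)\,d\psi_n(x)}{E\psi_n(X)}.$$
By Fubini's theorem, this is a probability measure, and
$$\int\lambda_H\,d\pi_n=\frac{E\psi_n(X_H)}{E\psi_n(X)},\qquad \pi_n((-\infty,x])\le\frac{\psi_n(x)}{E\psi_n(X)}. \tag{8}$$

In every case, $\psi_n(y/K)\le K^{-\kappa_0}\psi_n(y)$ for $y\ge K\ge1$. One can take $\kappa_0=\alpha/2$, $1$ and $\gamma$ in the three constructions of lemma 2, and $\kappa_0=s_1$ in regime III. The last two cases use $y-y/K\ge\ln K$. Since
$$\int_1^\infty\bar F(Kx)\,d\psi_n(x)\le E[\psi_n(X/K);X>K],$$
condition (b) follows. It remains to prove (a) and to find the limit in (8).

*Regime III.* Put $L(s)=Ee^{s\varepsilon}$. Suppose that $U=a\varepsilon+U'$ and $V=b\varepsilon+V'$, with $(U',V')$ independent of $\varepsilon$. Bounding a minimum by an average and applying the Cauchy–Schwarz inequality to $(U',V')$, we get, for $s\ge0$,
$$Ee^{s\min(U,V)}\le\big(Ee^{sU}Ee^{sV}\big)^{1/2}\,\frac{L(s(a+b)/2)}{\sqrt{L(sa)L(sb)}}, \tag{9}$$
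provided that $Ee^{sU}$ and $Ee^{sV}$ are finite. We apply this to $U=X_0$ and $V=X_h$, and show that the last factor tends to zero as $s\uparrow\gamma$.

Suppose first that $\gamma<\infty$. Then $Ee^{sX}\to\infty$, which gives (a). By lemma 1, $L(\gamma\sigma\bar c_\sigma)=\infty$ for some active $\sigma$. Let $j=\min M_\sigma$ and single out $\varepsilon_{h-j}$, so that $b=c_j$ and $a=c_{j-h}\ne b$. Then $L(sb)\to\infty$, while $L(sa)$ stays away from zero. The midpoint $(a+b)/2$ lies strictly between $\min_{i\in\mathbb Z}c_i$ and $\max_{i\in\mathbb Z}c_i$. Hence $(a+b)\varepsilon/2\le d\eta$ for some $d<1$, and $L(s(a+b)/2)$ stays bounded.

Suppose now that $\gamma=\infty$. Then (a) follows from (8), since $P(X>x)>0$ for $x<x^*$. Single out $\varepsilon_h$, so that $a=0$ and $b=c_0$. For $y$ below the upper endpoint of $b\varepsilon$,
$$L(sb/2)\le e^{sy/2}+\sqrt{L(sb)\,P(b\varepsilon>y)},\qquad e^{sy}=o(L(sb)).$$
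The upper limit of the last factor in (9) is thus at most $P(b\varepsilon>y)^{1/2}$. This is arbitrarily small, because $\varepsilon$ has no atom.

In both cases, $\int\lambda_H\,d\pi_n\to0=\Lambda_H$ for $H\ne\{0\}$.

*Regimes I and II.* Put $D_n=A_nEe^{\gamma X}$. By (ii),
$$E\psi_n(X)\le(1+o(1))D_n. \tag{10}$$
Write $X_h=c_{j+h}\varepsilon_{-j}+R_{j,h}$. Under $P$, the vector $(R_{j,h})_{h\in H}$ has the law of $(R_{j+h})_{h\in H}$. For $K>0$ and $c_j\ne0$, define
$$V_j=\sum_{i\ne j}|\xi_i|+\sum_{h\in H}|R_{j,h}|,\qquad B_j=\{\xi_j>K,\ V_j\le K\}.$$
The variable $V_j$ is finite and independent of $\xi_j$, and the events $B_j$ are disjoint. By (i), (iii) and (iv), for every real $K'$,
$$E_Q[\varphi_n(\xi_j+K');\,\xi_j>K]\big/A_n\to q_j. \tag{11}$$
Since $|X-\xi_j|\le K$ on $B_j$, it follows that
$$E[\psi_n(X);B_j]/D_n\to q_j\,Q(V_j\le K).$$

The sum of these limits over $j\le K$ tends to one as $K\to\infty$. Together with (10), this gives $E\psi_n(X)\sim D_n$, so that (a) follows from (i) and (8). It also shows that the complement of $\bigcup_{j\le K}B_j$ contributes a negligible fraction of $D_n$ to $E\psi_n(X)$, when $n\to\infty$ and then $K\to\infty$. The same is true for $E\psi_n(X_H)$, because $X_H\le X$. Likewise, the events $B_j$ with $q_j=0$ contribute $o(D_n)$.

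Fix $j$ with $q_j>0$, and let $\sigma$ be the sign of $c_j$. Put $d=\min_{h\in H}c_{j+h}/c_j\le1$. On $B_j$, we have $|X_H-d\xi_j|\le K$. We compute the limit of $E[\psi_n(X_H);B_j]/D_n$.

- In regime I, it is $q_jd_+^\alpha P(V_j\le K)$. This follows from (6) and (11) if $d>0$, and from (i) if $d\le0$.

- In regime II, we have $j\in M_\sigma$, and $d=1$ exactly when $j+H\subset M_\sigma$. In that case $X_H-X=\min_hR_{j,h}-R_{j,0}$ is independent of $\xi_j$. By (11), the limit is
$$q_j\,E_Q\big[e^{\gamma(\min_hR_{j,h}-R_{j,0})};\,V_j\le K\big].$$

- In regime II with $d<1$, the limit is zero. Indeed, fix $d'\in(d_+,1)$ and a large $y_0$. The part of $B_j$ where $X\le y_0$ contributes $o(D_n)$, by (i). On the rest, $X_H\le d'X$. There, $\psi_n(X_H)/\psi_n(X)$ is at most $(d')^{p_n}$ if $\gamma=0$, and at most $e^{-\gamma(1-d')y_0}$ if $\gamma>0$. Let $n\to\infty$ and then $y_0\to\infty$.

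As $K\to\infty$, each of these limits tends to $q_j\,E\min_hW^\sigma_{j+h}/EW_j^\sigma$ and is bounded by $q_j$. Summing over $j$ gives $\Lambda_H$. $\square$

Lemma 3 with $H=\{0,h\}$ proves (3), since $\lambda_h(x)$ is bounded and the measures $\pi_n$ concentrate near $x^*$.

For the extremal index, we must also control large lags. Put $Z=\sum_{j\ge0}r^j|\varepsilon_{-j}|$ and $\bar x=\max(1,x)$. Note that $EZ^\delta<\infty$.

**Lemma 4.** *For every admissible sequence,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\int P(Z>K\bar x\mid X>x)\,\pi_n(dx)=0.$$

*Proof.* It suffices to treat $Z^\sigma=\sum_jr^j(\sigma\varepsilon_{-j})_+$ for each sign.

If $\sigma$ is not active, then $X$ is non-increasing and $Z^\sigma$ is non-decreasing in every $\sigma\varepsilon_{-j}$. An increasing and a decreasing event of independent variables are negatively correlated (Harris's inequality). Hence $P(Z^\sigma>K\bar x\mid X>x)\le P(Z>K)$.

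If $\sigma$ is active and $x^*<\infty$, then $Z^\sigma$ is bounded, by (5).

If $\sigma$ is active and $x^*=\infty$, put $K_j=\tfrac12\bar c_\sigma(1-\sqrt r)Kr^{-j/2}$. The event $Z^\sigma>Kx$ implies $\eta_j>2K_jx$ for some $j$. For $K$ large and $x\ge1$, (5) gives
$$P(Z^\sigma>Kx)\le4\sum_j\bar F(K_jx).$$
By (a) and (b), the upper limit of the integral is $O(K^{-\kappa_0})$. $\square$

**Lemma 5.** *Assume H2. If $x\uparrow x^*$ and $N\bar F(x)$ stays bounded, then*
$$P\big(\max_{1\le t\le N}X_t\le x\big)=e^{-N\bar F(x)\theta(x)}+o(1). \tag{12}$$
*Moreover, for every admissible sequence,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}\int|\theta_m(x)-\theta(x)|\,\pi_n(dx)=0. \tag{13}$$

*Proof.* Put $X_t^{(h)}=\sum_{j<h}c_j\varepsilon_{t-j}$ and $\rho=r^{\delta/2}$. Since $|X_h-X_h^{(h)}|\le Cr^hZ$, this difference exceeds $r^{h/2}$ with probability at most $C\rho^h$. The function $\bar F$ inherits the Hölder continuity in H2. Hence, uniformly in $t$ and $y$,
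$$P\big(1_{\{X_t>y\}}\ne1_{\{X_t^{(h)}>y\}}\big)\le C\rho^h. \tag{14}$$

For $1\le t\le N$, let $I_t$ be the indicator that $X^{(\ell)}$ exceeds $x$ at date $t$ and at none of the next $\ell$ dates. It is independent of $(I_s:|s-t|\ge2\ell)$. Theorem 1 of Arratia, Goldstein and Gordon (1989) then gives
$$\Big|P\Big(\sum_tI_t=0\Big)-e^{-NEI_1}\Big|\le\sum_{|s-t|<2\ell}EI_s\,EI_t+\sum_{0<|s-t|<2\ell}EI_sI_t .$$
We have $I_sI_t=0$ for $0<|s-t|\le\ell$. For $|s-t|>\ell$, we have $EI_sI_t\le P(X_0^{(\ell)}>x)^2=O(\bar F(x)^2)$. The right-hand side is thus $O(N\ell\bar F(x)^2)=o(1)$.

By (14), $NEI_1=N\bar F(x)\theta(x)+o(1)$. If $X^{(\ell)}$ has no exceedance in $(N,N+\ell]$, then $\sum_tI_t=0$ is equivalent to its having none in $[1,N]$. The excluded event has probability $O(\ell\bar F(x))$. One more use of (14) proves (12).

For (13), fix $K\ge1$. The variable $X_h^{(h)}$ is independent of $X_0$. For $\ell>m$, we therefore have
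$$0\le\theta_m(x)-\theta(x)\le P(Z>K\bar x\mid X>x)+\sum_{m<h\le\ell}P\big(X_h^{(h)}>x-CKr^h\bar x\big).$$
By (14) and Hölder continuity, each term of the sum is at most $\bar F(x)+C_K\bar x\rho^h$.

If $x^*<\infty$, the sum is at most $o(1)+C_K\rho^m$.

If $x^*=\infty$, take $m$ so large that $CKr^m\le1/2$. Each term with $h\le(\ln x)^2$ is at most $P(X_h^{(h)}>x/2)\le Cx^{-\delta}$. The other terms add up to at most $\ell\bar F(x)+C_Kx\rho^{(\ln x)^2}$. The sum thus tends to zero.

Now integrate against $\pi_n$, and let $n$, $m$ and $K$ tend to infinity in this order. Condition (a) and lemma 4 give (13). $\square$

We can now finish the proof. By inclusion and exclusion,
$$\theta_m(x)=\sum_{\{0\}\subset H\subset\{0,\dots,m\}}(-1)^{|H|-1}\lambda_H(x).$$
Lemma 3 therefore yields
$$\int\theta_m\,d\pi_n\to\sum_\sigma w_\sigma\frac{\sum_tE\big(W_t^\sigma-\max_{1\le h\le m}W_{t+h}^\sigma\big)_+}{\sum_tEW_t^\sigma}. \tag{15}$$
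As $m\to\infty$, this tends to $\Theta$, because the sum $\sum_t(W_t^\sigma-\sup_{s>t}W_s^\sigma)_+$ telescopes to $\max_tW_t^\sigma$. By (13), $\int\theta(x)\,\pi_n(dx)\to\Theta$. Condition (a) then gives (4). $\square$

## B. Proof of the second theorem

### B.1 Statement

**Theorem 2.** *Assume H0, and let $h\ge1$.*

1. *Assume H1. If $x^*<\infty$, or if $\bar F$ is rapidly varying and $h$ is not resonant, then $\lambda_h(x)\to0$. If this hypothesis holds for every $h$ and H2 holds, the extremal index exists and equals one.*
2. *If $h$ is resonant, there is a law of the innovations, with a bounded density and all moments finite, such that $\bar F$ is rapidly varying and $\limsup\lambda_h(x)>0$.*

### B.2 Proof

If $\bar F$ is rapidly varying, then $\bar F(2x)\le\bar F(x)/2$ for large $x$. Iterating, we obtain
$$\bar F(Kx)\le2K^{-1}\bar F(x)\qquad\text{for all }K\ge1\text{ and all large }x. \tag{16}$$
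Thus, under the hypothesis of part 1, any sequence of Dirac masses at high thresholds $x_n\uparrow x^*$ is admissible.

*Proof of part 1.* Suppose that $x^*<\infty$, and let $y^*$ be the upper endpoint of $c_0\varepsilon$. Almost surely, $X_h>x$ implies $c_0\varepsilon_h>y^*-(x^*-x)$. This event is independent of $X_0$, and its probability tends to zero by H1.

Suppose now that $\bar F$ is rapidly varying and that $\lambda_h(x_n)\ge\lambda>0$ along some sequence $x_n\to\infty$. We show that $h$ is resonant. Let $P_n$ be the conditional probability given $X_0>x_n$ and $X_h>x_n$. For any event $B$,
$$P_n(B)\le\lambda^{-1}\min\big\{P(B\mid X_0>x_n),\,P(B\mid X_h>x_n)\big\}.$$

By lemma 4, $Z/x_n$ is tight under $P_n$. If $c_j=0$ or $c_{j+h}=0$, then $\varepsilon_{-j}$ is independent of $X_0$ or of $X_h$, so $\varepsilon_{-j}/x_n\to0$ in $P_n$-probability. Along a subsequence, $(\varepsilon_{-j}/x_n)_{j\in\mathbb Z}$ therefore converges in law in $\mathbb R^{\mathbb Z}$ to a sequence $(v_j)$ such that
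$$v_j=0\quad\text{whenever }c_jc_{j+h}=0. \tag{17}$$

The limit is almost surely not the zero sequence. Indeed, under $P_n$,
$$1<\sum_{j\le J}c_j\frac{\varepsilon_{-j}}{x_n}+\frac{Z}{x_n}\,\sup_{j>J}\frac{|c_j|}{r^j}.$$
By H0 and tightness, the probability that $\sum_{j\le J}c_jv_j\ge1/2$ tends to one as $J\to\infty$.

Exchanging $\varepsilon_{-i}$ and $\varepsilon_{-j}$ preserves the law of $X_0$, and subtracts $(c_i-c_j)(\varepsilon_{-i}-\varepsilon_{-j})$ from its value. Hence, for $\kappa>0$,
$$P\big(X_0>x,\ (c_i-c_j)(\varepsilon_{-i}-\varepsilon_{-j})<-\kappa x\big)\le\bar F((1+\kappa)x)=o(\bar F(x)).$$
The same argument applies to $X_h$. Almost surely, for all $i,j\in\mathbb Z$,
$$(c_i-c_j)(v_i-v_j)\ge0,\qquad(c_{i+h}-c_{j+h})(v_i-v_j)\ge0. \tag{18}$$

Fix a realization with these properties, and a sign $\sigma$ for which $A=\{i:\sigma v_i>0\}$ is not empty. By (18),
$$\sigma c_i\ge\sigma c_j\quad\text{and}\quad\sigma c_{i+h}\ge\sigma c_{j+h}\qquad\text{for }i\in A,\ j\notin A.$$
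Taking $j<-h$ and using (17), we find that $\sigma c_i>0$ and $\sigma c_{i+h}>0$ for $i\in A$.

Let $j_0$ be the first index with $\sigma c_{j_0}>0$. Then $j_0-h\notin A$, so $\sigma c_{i+h}\ge\sigma c_{j_0}$ for all $i\in A$. By H0, the set $A$ is finite. Thus $A$ and $A+h$ are leading, and $h$ is resonant.

Finally, if $\lambda_h(x)\to0$ for every $h$, then $\theta_m(x)\to1$ for every $m$. Applying (13) to Dirac masses gives $\theta(x)\to1$, and (12) shows that the extremal index is one. $\square$

Before constructing the example, we transfer rapid variation from the innovations to the process.

**Lemma 6.** *Assume H0 and H1. Suppose that, for each active sign, $\sigma\varepsilon$ is bounded above or has a rapidly varying tail. Then $x^*<\infty$ or $\bar F$ is rapidly varying.*

*Proof.* If $\eta$ is bounded, then $x^*<\infty$. Otherwise the tail of $\eta$ is rapidly varying. Applying (16) to this tail, and then (5), we get
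$$\sum_jP(\eta_j>4xr^{-j/2})\le CP(\eta>4x)=o\big(P(\eta>2x)\big)=o(\bar F(x)).$$
Outside these events, $(\xi_j)_+\le C_1r^{j/2}x$ for all $j$, with a constant $C_1>1$.

Choose $J$ with $\sum_{j\ge J}C_1r^{j/2}\le1/2$, and fix $\kappa\in(0,1)$. Outside the same events, $X>(1+\kappa)x$ forces $x/(2J)<\xi_j\le C_1x$ for some $j<J$.

Fix $j<J$, condition on $R=X-\xi_j$, and put $y=\max\{(1+\kappa)x-R,\ x/(2J)\}$. We must bound $P(y<\xi_j\le C_1x)$. It vanishes unless $y\le C_1x$, in which case $y-\kappa x\le(1-\kappa/C_1)y$. By the hypothesis on the innovations, uniformly in such $y$,
$$P(\xi_j>y)\le o(1)\,P(\xi_j>y-\kappa x)\le o(1)\,P(\xi_j>x-R\mid R).$$
Integrating over $R$ and summing over $j<J$ gives $\bar F((1+\kappa)x)=o(\bar F(x))$. $\square$

*Proof of part 2.* Changing $(c,\varepsilon)$ into $(-c,-\varepsilon)$ if necessary, we may assume that $A$ and $A+h$ are leading for the sign $+$. Put
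$$k=|A|,\qquad a=\min_{i\in A}c_i>0,\qquad s=\sum_{i\in A}c_i=\sum_{i\in A}c_{i+h}.$$
Let $t_n=n!$ and $p_n=e^{-n!}$. Define a variable $V\ge1$ by
$$P(V>y)=p_n\,(y/t_{n-1})^{-n},\qquad t_{n-1}\le y<t_n,\quad n\ge2 .$$
Put $g_n=p_nn^{-n}$. Since $p_{n+1}=p_n^{n+1}\le g_n$, this is indeed a tail function, and $P(V=t_n)\sim g_n$. It is rapidly varying, because $y^nP(V>y)$ is non-increasing on $[t_{n-1},\infty)$ for every $n$.

Let $\varepsilon_t=V_t+U_t$, where the $V_t$ are copies of $V$, the $U_t$ are uniform on $[0,1]$, and all are independent. The innovations have a bounded density and all moments finite. By lemma 6, $\bar F$ is rapidly varying.

Consider the thresholds $x_n=st_n-t_{n-1}$. If $V_{-i}=t_n$ for all $i\in A$, then $X_0$ and $X_h$ both equal $st_n$ plus remainders. These remainders are independent of $(V_{-i})_{i\in A}$, and their law does not depend on $n$. Therefore
$$P(X_0>x_n,\ X_h>x_n)\ge(1-o(1))\,g_n^k.$$

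It remains to prove that $\bar F(x_n)=O(g_n^k)$. We discard three events:

- $V_{-j}>t_n$ for some $0\le j\le n$;
- $V_{-j}>t_nr^{-j/2}$ for some $j>n$;
- the set $B=\{0\le j\le n:V_{-j}>t_{n-1}\}$ has more than $k$ elements.

Their total probability is at most $Cnp_{n+1}+((n+1)p_n)^{k+1}=o(g_n^k)$. Outside them,
$$X\le\sum_{j\in B}(c_j)_+V_{-j}+Ct_{n-1}.$$
Thus $X>x_n$ requires
$$\sum_{j\in B}(c_j)_+\frac{V_{-j}}{t_n}\ge s-\frac Cn,\qquad\text{with }|B|\le k\text{ and }V_{-j}\le t_n .$$

Any $k-1$ of the numbers $(c_j)_+$ have sum at most $s-a$. For large $n$, it follows that $|B|=k$ and $c_j\ge a/2$ on $B$. This leaves a fixed finite number of possible sets $B$.

Any $k$ of the numbers $(c_j)_+$ have sum at most $s$. Hence $V_{-j}\ge(1-C'/n)t_n$ for all $j\in B$. Each of these $k$ independent events has probability $g_n(1-C'/n)^{-n}=O(g_n)$. This proves $\bar F(x_n)=O(g_n^k)$, and so $\liminf_n\lambda_h(x_n)>0$. $\square$

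## C. Proof of the corollary

**Corollary.** *Assume H0.*

1. *If H1 holds and $\alpha=\infty$, then $\liminf\lambda_h(x)\le\nu_h$. If H2 also holds, then $\limsup\theta(x)\ge1/\mu$.*
2. *Every number in $[0,\nu_h]$ is the coefficient $\lambda_h$ for some law of the innovations that satisfies H1 and H2 and makes $\bar F$ rapidly varying. Every number in $[1/\mu,1]$ is the extremal index for some such law.*

Rapid variation implies $\alpha=\infty$, so the corollary and theorem 2 together give the table of section 2.3.

*Proof.* In regime III, $\Lambda_h=0$ and $\Theta=1$. In regime II, $EW_t^\sigma$ is constant on $M_\sigma$ and zero elsewhere, so $\Lambda_h\le\nu_h$ and $\Theta\ge1/\mu$. Part 1 follows from theorem 1.

For part 2, Gaussian innovations give $\lambda_h=0$ and $\theta=1$, since the correlations at positive lags are smaller than one and decay geometrically (Sibuya 1960; Berman 1964). For the other values we use laws of the type studied by Rootzén (1986) and Davis and Resnick (1988), and we give the calculation in full.

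By a change of sign and scale, we may assume that the relevant maximum in section 2.3 is attained for $\sigma=+$, and that $\bar c_+=1$. For $0\le\gamma<1$, let
$$\bar G(y)=P(\varepsilon>y)=\exp\big(-\gamma y-(1-\gamma)\sqrt y\big),\qquad y\ge0 .$$
Thus $\mathcal E=\gamma\varepsilon+(1-\gamma)\sqrt\varepsilon$ is a standard exponential variable. Hypotheses H1 and H2 hold, and $\bar F$ is rapidly varying by lemma 6.

*Existence of the limits.* Split the event $X_H>x$ according to the index $j\in M_+$ for which $\varepsilon_{-j}$ is largest. Fix $j$ and condition on all the other innovations. The conditional probability of this part, divided by $\bar G(x)$, converges to
$$1_{\{j+H\subset M_+\}}\,e^{\gamma\min_hR_{j,h}}.$$

To dominate it, put
$$\varepsilon^*=\max_{i\in M_+\setminus\{j\}}\varepsilon_{-i},\qquad S_1=\sum_{i\in M_+\setminus\{j\}}\varepsilon_{-i},\qquad S_2=\sum_{i\notin M_+}(c_i)_+\varepsilon_{-i},$$
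with $\varepsilon^*=0$ if $M_+=\{j\}$. The ratio is at most $\bar G(y)/\bar G(x)$, where $y=\max(x-S_1-S_2,\ \varepsilon^*)$. Since $x\le y+S_1+S_2$ and $y\ge S_1/\mu$,
$$\sqrt x-\sqrt y\le\kappa\sqrt{S_1}+\sqrt{S_2},\qquad\kappa=\sqrt{1+1/\mu}-\sqrt{1/\mu}<1 .$$
By subadditivity of the square root, the ratio is at most
$$\prod_{i\in M_+\setminus\{j\}}\exp\big(\mathcal E_{-i}-(1-\gamma)(1-\kappa)\sqrt{\varepsilon_{-i}}\big)\ \prod_{i\notin M_+}\exp\big(\sqrt{(c_i)_+}\,\mathcal E_{-i}\big).$$
The factors are independent. Those of the first product are integrable, because $\sqrt\varepsilon\ge\sqrt{\mathcal E}-1$. The second product has mean $\prod_{i\notin M_+}(1-\sqrt{(c_i)_+})^{-1}<\infty$.

By dominated convergence, $\lambda_H(x)\to\Lambda_H$ for every $H$, with the profile of regime II and $w_+=1$. Applying (13) and (15) to Dirac masses, we also obtain $\theta(x)\to\Theta$.

*Range of the limits.* At $\gamma=0$,
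$$\Lambda_h=\frac{|M_+\cap(M_+-h)|}{|M_+|},\qquad \Theta=\frac1{|M_+|}.$$

Construct the innovations for all $\gamma$ from the same variables $\mathcal E_t$. Since $\varepsilon_t\le\mathcal E_t+\mathcal E_t^2$, each $e^{\gamma R_j}$ is almost surely continuous in $\gamma$. Its mean is also continuous on $[0,1)$. Indeed, each coefficient equal to one contributes the factor
$$L(\gamma)=1+\frac{2\gamma}{(1-\gamma)^2},$$
and the product over the other coefficients is handled by dominated convergence, using $\gamma c_i\varepsilon\le(c_i)_+\mathcal E$. By Scheffé's lemma, $e^{\gamma R_j}$ is continuous in $L^1$. Hence $\Lambda_h$ and $\Theta$ are continuous in $\gamma\in[0,1)$.

Finally, let $\gamma\uparrow1$. Suppose that $j$ and $j+h$ belong to $M_+$, and put $i=\min M_+$. The innovation $\varepsilon_{j+h-i}$ is not $\varepsilon_0$. It has coefficient $1$ in $R_{j+h}$ and coefficient $a=c_{i-h}<1$ in $R_j$. By (9),
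$$\frac{Ee^{\gamma\min(R_j,R_{j+h})}}{Ee^{\gamma R_j}}\le\frac{L(\gamma(1+a)/2)}{\sqrt{L(\gamma)L(\gamma a)}}.$$
Since $0\le\gamma\varepsilon\le\mathcal E$, the numerator on the right stays bounded and $L(\gamma a)$ stays away from zero. Since $L(\gamma)\to\infty$, we obtain $\Lambda_h\to0$. Moreover, $1\ge\Theta\ge1-\sum_h\Lambda_h$, and this sum has finitely many non-zero terms, so $\Theta\to1$. The intermediate value theorem completes the proof. $\square$
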